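# Exact Global Rates for Robust Deconvolution with Parseval Filterbanks

Claude

*Autonomous unpublished manuscript*

***Abstract*—SNAKE is the proximal gradient algorithm proposed by Nenov, Lostanlen, and Balazs for multiband robust deconvolution. Its known guarantees deteriorate as soon as one Fourier coefficient of the filtered input is small. This article determines its global convergence rate exactly, on every instance. From the first iteration on, the optimality gap contracts at least by the factor predicted by linearization at the solution, and no smaller factor is valid. This factor admits a sharp bound that is independent of the input spectrum. For an octave of Brownian noise with $n$ frequencies and a fixed relative regularization weight, the guaranteed number of iterations per digit of accuracy falls from order $n\log n$ to order $\log n$. We also accelerate the algorithm and characterize the radial regularizers for which the same contraction holds.**

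***Index Terms*—Deconvolution, filterbanks, Group LASSO, linear convergence, proximal gradient descent.**

## I. Introduction

Suppose that a linear time-invariant system maps an input $x\in\mathbb R^N$ to a noisy output $y\in\mathbb R^N$. The robust deconvolution problem (RDCP) estimates its impulse response by minimizing

$$F(w)=\tfrac12\|w*x-y\|^2+\lambda\|w\|, \tag{1}$$

where $*$ is circular convolution. Nenov, Lostanlen, and Balazs [1] pose one such problem, with weight $\lambda_j$, in each subband of a Parseval filterbank $\Psi=(\psi_j)$. Their algorithm, SNAKE, normalizes each subband and runs proximal gradient descent (PGD) from zero.

Let $\mu_j$ be the ratio of the smallest nonzero entry to the largest entry in the power spectrum of $\psi_j*x$, and let $\mu=\min_j\mu_j$. Building on [2], the main theorem of [1] bounds the relative optimality gap $\mathcal E_t$ after $t$ iterations by

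$$\mathcal E_t\le(1-\mu)^t. \tag{2}$$

General results already improve on (2). The tight worst-case analysis of PGD by Taylor, Hendrickx, and Glineur [3, Theorem 2.1], applied on the row space of each subband, gives $(1-\mu)^{2t}$. The recent Prox-ITEM [4] reduces the squared distance to the solution by the asymptotic factor $(1-\sqrt\mu)^2$ per iteration, which is minimax optimal for strongly convex composite problems. Both guarantees still depend on $\mu$, which a single weak frequency or a tapered filter edge can make arbitrarily small. Error bounds [5] and linearization at the solution [6] take the geometry of the regularizer into account, but their rates apply only after an unspecified transient.

Our main result (Theorem III.2) is that the local rate of SNAKE holds with no transient. Let $\rho_\Psi$ be the spectral radius of the linearized iteration on the subspace visited by the algorithm. On every nontrivial instance there is $c>0$ such that, for all $t\ge0$,

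$$c\,\rho_\Psi^{2t}\ \le\ \mathcal E_t\ \le\ \rho_\Psi^{2t}\ \le\ \left(1-\min_j\max\left\{\mu_j,\frac{\lambda_j^2}{\|\psi_j*y\|^2}\right\}\right)^{2t}. \tag{3}$$

Thus $\rho_\Psi^2$ is the best factor that can replace $1-\mu$ in (2), instance by instance. Moreover, the last bound stays informative as $\mu\to0$.

We also show that recombining the iterates yields a square-root acceleration (Theorem III.3). Section IV compares all these guarantees on Brownian noise, the input considered in [1].

A different way to minimize (1) is to diagonalize the convolution and apply Newton's method to a scalar equation [7], [8]. This converges quadratically near the root, hence eventually faster than any linear rate. Our subject is the first-order iteration. It needs no diagonalization, and Section II covers arbitrary matrices, including subsampled and non-circular convolutions.

*Note.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a positive semidefinite matrix $M$, we write $\|z\|_M^2=\langle z,Mz\rangle$. The matrix of convolution by $x$ is $C_x$, and $\hat x$ is the discrete Fourier transform of $x$.

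## II. Proximal gradient descent from the origin

We begin with a single subband and allow a wider class of regularizers than in (1).

**Definition II.1.** A *radial regularizer* is a function $r(w)=g(\|w\|)$, where $g$ is convex, nondecreasing, $C^1$ on $[0,\infty)$, and $C^2$ on $(0,\infty)$. It is *admissible* if $g'$ is concave. Given a real matrix $C$ with $\|C\|\le1$ and a vector $y$, we set

$$f(w)=\tfrac12\|Cw-y\|^2,\qquad F=f+r,\qquad \Delta=F-\min F,$$

$$A=C^\top C,\qquad M=I-A\succeq0,\qquad b=C^\top y.$$

*Note.* Admissible choices include $g(s)=\lambda s$, the elastic net $\lambda s+\lambda's^2$, and $\lambda s^p$ for $1\le p\le2$. For all admissible $g$, concavity and $g'(0)\ge0$ imply that $g'(s)/s$ is nonincreasing.

**Definition II.2.** *PGD from the origin* is the sequence given by $w^{(0)}=0$ and

$$w^{(t+1)}=\operatorname{Prox}_r\big(Mw^{(t)}+b\big),\qquad \operatorname{Prox}_r(v)=\arg\min_z\big\{r(z)+\tfrac12\|z-v\|^2\big\}. \tag{4}$$

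The problem is *active* if $\|b\|>g'(0)$.

In an inactive problem, zero is a minimizer and every iterate is zero. We assume for the rest of this section that the problem is active.

Let $a_1<\dots<a_d$ be the eigenvalues of $A$ whose eigenspaces are not orthogonal to $b$. They are positive because $b\in\operatorname{ran}(C^\top)$. The normalized projections of $b$ onto these eigenspaces form an orthonormal basis of a subspace $\mathcal V$. In this basis, $b$ has positive coordinates $b_i$, and $M$ is diagonal with entries $m_i=1-a_i\in[0,1)$.

Since $\operatorname{Prox}_r(v)$ is a multiple of $v$, the iterates stay in $\mathcal V$. From now on, we restrict $A$, $M$, and all Hessians to $\mathcal V$. Inequalities between vectors are coordinatewise in the above basis.

**Lemma II.3.** *The function $F$ has a unique minimizer $w^*$ on $\mathcal V$. It is a global minimizer, and its coordinates are positive.*

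*Proof.* On $\mathcal V$, the function $F$ is strongly convex. Its derivative at zero in the direction $b/\|b\|$ is $g'(0)-\|b\|<0$, so $w^*\ne0$. Put

$$R=\|w^*\|,\qquad u=w^*/R,\qquad \sigma=g'(R)/R\ge0.$$

The gradient $\nabla F(w^*)=(A+\sigma I)w^*-b$ lies in $\mathcal V$ and is orthogonal to $\mathcal V$. It therefore vanishes, and $w_i^*=b_i/(a_i+\sigma)>0$. ☐

**Definition II.4.** Let $H=\nabla^2F(w^*)$ and $G=I+\nabla^2r(w^*)=M+H$. The *local rate* is

$$\rho=\max_{z\in\mathcal V\setminus\{0\}}\frac{\|z\|_M^2}{\|z\|_G^2}\in[0,1). \tag{5}$$

*Note.* The Jacobian of the iteration (4) at $w^*$ is $D=G^{-1}M$. It is self-adjoint and positive semidefinite for the inner product defined by $G$, and its largest eigenvalue is $\rho$. This is the linearization used in local analyses such as [6].

To make this rate global, we first locate the iterates. Carmon and Duchi [9] used a related confinement property for gradient descent on cubic-regularized quadratics, whose iterates never exceed the solution in norm.

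**Lemma II.5.** *If $r$ is admissible, then $0<w^{(t)}\le w^*$ for every $t\ge1$.*

*Proof.* For $\|v\|>g'(0)$, the optimality condition of the proximal operator gives

$$\operatorname{Prox}_r(v)=\frac{v}{1+g'(p)/p},\qquad\text{where } p>0 \text{ solves } p+g'(p)=\|v\|.$$

The factor multiplying $v$ is positive and nondecreasing in $\|v\|$. If $0\le w^{(t)}\le w^*$, then

$$0<b\le Mw^{(t)}+b\le Mw^*+b,$$

and the norms of these vectors are ordered in the same way. Hence $0<w^{(t+1)}\le\operatorname{Prox}_r(Mw^*+b)=w^*$. The claim follows by induction. ☐

Next, we show that $F$ dominates its second-order Taylor expansion throughout this region.

**Lemma II.6.** *Let $r$ be admissible, $0\le w\le w^*$, and $e=w^*-w$. Then:*

*(a) $2\Delta(w)\le\langle-\nabla F(w),e\rangle$, provided that $w\neq0$;*

*(b) $\Delta(w^*-se)\le s^2\Delta(w)$ for $0\le s\le1$;*

*(c) $\|e\|_H^2\le2\Delta(w)$.*

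*Proof.* Since $\nabla F(w^*)=0$, the right side of (a) minus its left side is

$$\langle\nabla F(w)+\nabla F(w^*),\,w-w^*\rangle-2\big(F(w)-F(w^*)\big).$$

The quadratic function $f$ contributes zero to this expression. With $p=\|w\|\le R$ and $\xi=1-\langle u,w\rangle/p\ge0$, the contribution of $r$ is

$$\left[2\int_p^Rg'(s)\,ds-(R-p)\big(g'(p)+g'(R)\big)\right]+\xi\,\big[Rg'(p)-pg'(R)\big].$$

The first bracket is nonnegative because a concave function lies above its chords. The second is nonnegative because $g'(s)/s$ is nonincreasing. This proves (a).

Let $\varphi(s)=\Delta(w^*-se)$. For $0<s<1$ we have $0<w^*-se\le w^*$, so (a) gives $s\varphi'(s)\ge2\varphi(s)$. Thus $\varphi(s)/s^2$ is nondecreasing on $(0,1]$. It equals $\Delta(w)$ at $s=1$ and tends to $\frac12\|e\|_H^2$ as $s\to0$. This proves (b) and (c). ☐

**Proposition II.7.** *If $r$ is admissible, then for every $t\ge0$:*

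$$\Delta(w^{(t+1)})\le\rho^2\Delta(w^{(t)}),\qquad \|w^*-w^{(t+1)}\|_G\le\rho\,\|w^*-w^{(t)}\|_G. \tag{6}$$

*Proof.* Write $w=w^{(t)}$, $w^+=w^{(t+1)}$, $e=w^*-w$, and $e^+=w^*-w^+$. By Lemma II.5, Lemma II.6 applies to both points, and $w^+\ne0$. Equation (5) implies $(1-\rho)M\preceq\rho H$. Together with Lemma II.6(c), this yields

$$(1-\rho)\|e\|_M^2\le2\rho\,\Delta(w),\qquad(1-\rho)\|e^+\|_M^2\le2\rho\,\Delta(w^+). \tag{7}$$

Expanding the squares in (4) shows that $w^+$ minimizes $z\mapsto\Delta(z)+\frac12\|z-w\|_M^2$. The minimum value,

$$\Phi=\Delta(w^+)+\tfrac12\|e-e^+\|_M^2,$$

is the optimality gap of the forward–backward envelope [10]. We gain one factor $\rho$ on each side of $\Phi$.

First, we compare with a point on the segment from $w$ to $w^*$, as in [11]. For $z=w^*-\rho e$, Lemma II.6(b) and (7) give

$$\Phi\le\rho^2\Delta(w)+\tfrac12(1-\rho)^2\|e\|_M^2\le\rho\,\Delta(w).$$

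Second, the optimality of $w^+$ reads $-\nabla F(w^+)=M(e-e^+)$. By Lemma II.6(a),

$$2\Delta(w^+)\le\langle M(e-e^+),e^+\rangle. \tag{8}$$

We square (8) and apply the Cauchy–Schwarz inequality and (7):

$$4(1-\rho)\Delta(w^+)^2\le2\rho\,\Delta(w^+)\,\|e-e^+\|_M^2.$$

Hence $(1-\rho)\Delta(w^+)\le\rho\,(\Phi-\Delta(w^+))$, an inequality which also holds when $\Delta(w^+)=0$. It follows that $\Delta(w^+)\le\rho\Phi\le\rho^2\Delta(w)$.

For the distance, Lemma II.6(c), (8), and (5) give

$$\|e^+\|_G^2\le\|e^+\|_M^2+2\Delta(w^+)\le\langle Me,e^+\rangle\le\rho\,\|e\|_G\|e^+\|_G.$$

This is the second inequality of (6). ☐

Among radial regularizers of class $C^3$, admissibility is also necessary.

**Proposition II.8.** *Let $r$ be a radial regularizer such that $g$ is $C^3$ on $(0,\infty)$ and $g'$ is not concave. Then there is an active problem for which $\Delta(w^{(t+1)})>\rho^2\Delta(w^{(t)})$ for all large $t$.*

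*Proof.* Choose $R>0$ with $\kappa=g'''(R)>0$. In dimension one, take $A=M=\frac12$ and $b=R/2+g'(R)$. Then $w^*=R$, $G=1+g''(R)$, and $\rho=1/(2G)$. Consecutive errors satisfy

$$e^++g'(R)-g'(R-e^+)=e/2.$$

Thus $0<e^+\le e/2$, and the errors tend to zero. The left side equals $Ge^+-\frac\kappa2(e^+)^2+o((e^+)^2)$, so eventually $e^+>\rho e$. Moreover,

$$\Delta(R-e)/e^2=H/2-\kappa e/6+o(e).$$

Since $e^+\le e/2$, eventually $\Delta(R-e^+)/(e^+)^2>\Delta(R-e)/e^2$. Combining the two strict inequalities proves the claim. ☐

We now return to RDCP, that is, to $g(s)=\lambda s$ with $\lambda>0$. Let $\Pi=I-uu^\top$ and $\theta=R/(R+\lambda)$. Then $\sigma=\lambda/R$, and

$$G=I+\sigma\Pi,\qquad D=\theta M+(1-\theta)uu^\top M,\qquad w^*=\theta(Mw^*+b). \tag{9}$$

In particular, $D$ has nonnegative entries. We also have $u_i=b_i/(a_iR+\lambda)$, so $R$ is determined by the scalar equation $\sum_iu_i^2=1$ [7], [8]. One more scalar equation determines $\rho$.

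**Lemma II.9.** *Let $g(s)=\lambda s$. If $m_1=0$, then $\rho=0$. Otherwise, $\rho$ is the unique solution in $(\theta m_1,\infty)$ of*

$$(1-\theta)\sum_{i=1}^d\frac{m_iu_i^2}{\rho-\theta m_i}=1. \tag{10}$$

*In both cases, $D$ has a positive eigenvector with eigenvalue $\rho$.*

*Proof.* If $m_1=0$, then $D=0$. Otherwise, the left side of (10) decreases from $+\infty$ to $0$ on the given interval, so the equation has a unique solution $\rho'$. The positive vector $z_i=u_i/(\rho'-\theta m_i)$ satisfies $Dz=\theta Mz+u=\rho'z$. For a nonnegative matrix, the eigenvalue of a positive eigenvector is the spectral radius [12, Section 8.1]. Hence $\rho'=\rho$. ☐

**Lemma II.10.** *Let $g(s)=\lambda s$ and $\beta=\lambda^2/\|y\|^2$. Then*

$$\rho\le1-\max\{a_1,\beta\}. \tag{11}$$

*Furthermore, $\rho<1-a_1$ whenever $d\ge2$.*

*Proof.* Since $G\succeq I$, we have $\rho\le m_1=1-a_1$. If $d\ge2$, then $m_1>0$. Equality would then require a maximizer of (5) that is parallel both to $u$ and to the first basis vector. This is impossible because $u>0$.

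It remains to prove $\rho\le1-\beta$. The inequality $f(A^{-1}b)\ge0$ reads $\|y\|^2\ge\langle b,A^{-1}b\rangle$. Substituting $b=\lambda(I+A/\sigma)u$, we obtain

$$1/\beta\ \ge\ \langle u,A^{-1}u\rangle+2/\sigma\ \ge\ 1+1/\sigma.$$

Thus $\beta\langle u,A^{-1}u\rangle\le1$ and $(1-\beta)\sigma\ge\beta$. By the Cauchy–Schwarz inequality, $\langle u,z\rangle^2\le\langle u,A^{-1}u\rangle\|z\|_A^2$ for all $z\in\mathcal V$, so $A\succeq\beta uu^\top$. Therefore

$$(1-\beta)G-M=A+(1-\beta)\sigma\Pi-\beta I\ \succeq\ \beta uu^\top+\beta\Pi-\beta I=0.$$

The bound follows from (5). ☐

*Note.* The data term supplies curvature along the solution, and the non-squared norm supplies it in all orthogonal directions. This is why the smallest eigenvalue is not needed.

**Theorem II.11.** *Let $g(s)=\lambda s$. For every active problem there is $c>0$ such that PGD from the origin satisfies, for all $t\ge0$:*

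$$c\,\rho^{2t}\le\frac{\Delta(w^{(t)})}{\Delta(0)}\le\rho^{2t},\qquad\|w^{(t)}-w^*\|\le\rho^t\|w^*\|. \tag{12}$$

*Proof.* The upper bounds follow from Proposition II.7, since $G\succeq I$ and $Gw^*=w^*$. For the lower bound, put

$$e_t=w^*-w^{(t)},\qquad v_t=Mw^{(t)}+b,\qquad v^*=Mw^*+b=(R+\lambda)u,$$

and $\theta_t=1-\lambda/\|v_t\|\in(0,\theta]$. From $w^{(t+1)}=\theta_tv_t$ and $w^*=\theta v^*$, we get

$$e_{t+1}=\theta_tMe_t+(1-\theta_t)\big(\|v^*\|-\|v_t\|\big)u. \tag{13}$$

Let $\omega_t=\min_iw_i^{(t+1)}/w_i^*$, which lies in $(0,1]$ by Lemma II.5. The inequalities $\theta_tv^*\ge w^{(t+1)}\ge\omega_t\theta v^*$ give $\theta_t\ge\omega_t\theta$. We also have $v_t/\|v_t\|=w^{(t+1)}/\|w^{(t+1)}\|\ge\omega_tu$. Since the norm is convex and $Me_t\ge0$,

$$\|v^*\|-\|v_t\|\ge\big\langle v_t/\|v_t\|,Me_t\big\rangle\ge\omega_t\langle u,Me_t\rangle.$$

Inserting these bounds and $1-\theta_t\ge1-\theta$ into (13) yields $e_{t+1}\ge\omega_tDe_t$.

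By the distance bound in (12), $1-\omega_t\le\rho^{t+1}/\min_iu_i$. This sequence is summable, so $\Omega=\prod_{t\ge0}\omega_t>0$. Scale the eigenvector $z$ of Lemma II.9 so that $0<z\le w^*$. As $D$ has nonnegative entries,

$$e_t\ge\Omega D^tw^*\ge\Omega\rho^tz.$$

Lemma II.6(c) and $H\succeq a_1I$ now give $\Delta(w^{(t)})\ge\frac12a_1\Omega^2\|z\|^2\rho^{2t}$. ☐

*Note.* The initialization is essential. Let $z$ be a unit eigenvector of $C^\top C$ for its smallest nonzero eigenvalue $\mu$, and start PGD at $sz$. Then $\|w^{(t)}-s(1-\mu)^tz\|\le t(\|b\|+\lambda)$, so the relative gap at iteration $t$ tends to $(1-\mu)^{2t}$ as $s\to\infty$. No bound valid for all initial guesses in the row space can improve on [3].

## III. Filterbank analysis and acceleration

We now apply Section II to all subbands at once.

**Definition III.1** ([1]). Let $\Psi=(\psi_0,\dots,\psi_{J-1})$ be a *Parseval filterbank*, meaning that $\sum_j\|\psi_j*z\|^2=\|z\|^2$ for all $z\in\mathbb R^N$. Given $x,y\in\mathbb R^N$ and weights $\lambda_j>0$, assume that $L_j=\max_k|\hat\psi_j[k]\hat x[k]|^2$ is positive, and set

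$$x_j=(\psi_j*x)/\sqrt{L_j},\qquad y_j=\psi_j*y.$$

The *Multi-RDCP* cost of $W=(w_j)_{j=0}^{J-1}$ is

$$F_\Psi(W)=\sum_{j=0}^{J-1}F_j(w_j),\qquad F_j(w)=\tfrac12\|w*x_j-y_j\|^2+\lambda_j\|w\|.$$

The kernel synthesized from $W$ is $S(W)=\sum_jL_j^{-1/2}C_{\psi_j}^\top C_{\psi_j}w_j$.

**Algorithm 1** SNAKE [1], with an optional recombination step.

1. For each $j$, set $w_j^{(0)}=0$.
2. For each $j$ and $t=0,\dots,T-1$, compute
$$v=w_j^{(t)}-C_{x_j}^\top\big(C_{x_j}w_j^{(t)}-y_j\big),\qquad w_j^{(t+1)}=\max\{0,1-\lambda_j/\|v\|\}\,v.$$
3. Optionally, let $\widetilde w_j^{(T)}$ minimize $F_j$ over the span of $w_j^{(1)},\dots,w_j^{(T)}$.
4. Return $S(W^{(T)})$, or $S(\widetilde W^{(T)})$ if step 3 was performed.

Without step 3, this is exactly the algorithm of [1]. Since $\|C_{x_j}\|=1$, each subband is an instance of Definition II.2. Let $\mathcal A=\{j:\|C_{x_j}^\top y_j\|>\lambda_j\}$ be the set of active subbands. If $\mathcal A$ is empty, the initial guess is already optimal.

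For $j\in\mathcal A$, let $\rho_j$ be the local rate given by Lemma II.9. The eigenvalues $a_i$ are then the distinct values of $|\hat x_j[k]|^2$ over the frequencies where $\hat x_j[k]\hat y_j[k]\ne0$. In particular, $a_1\ge\mu_j$. We write $W^*=(w_j^*)$ for the minimizer, with $w_j^*=0$ for $j\notin\mathcal A$, and $F_\Psi^*=F_\Psi(W^*)$.

**Theorem III.2.** *Consider any instance of Multi-RDCP with $\mathcal A\ne\emptyset$, and let $\rho_\Psi=\max_{j\in\mathcal A}\rho_j$. There is $c>0$, depending on the instance, such that the iterates of SNAKE satisfy, for all $t\ge0$:*

$$c\,\rho_\Psi^{2t}\ \le\ \mathcal E_t:=\frac{F_\Psi(W^{(t)})-F_\Psi^*}{F_\Psi(W^{(0)})-F_\Psi^*}\ \le\ \rho_\Psi^{2t}. \tag{14}$$

*The rate obeys*

$$\rho_\Psi\le1-\min_{j\in\mathcal A}\max\left\{\mu_j,\frac{\lambda_j^2}{\|\psi_j*y\|^2}\right\}, \tag{15}$$

*and the synthesized kernels satisfy*

$$\|S(W^{(t)})-S(W^*)\|^2\le\sum_{j\in\mathcal A}\rho_j^{2t}\,\frac{\|w_j^*\|^2}{L_j}. \tag{16}$$

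*Proof.* Inactive subbands contribute nothing to the optimality gap. Thus $\mathcal E_t$ is a convex combination, with fixed positive weights, of the relative gaps of the active subbands. Theorem II.11 bounds each of these by $\rho_\Psi^{2t}$. Keeping only a subband with $\rho_j=\rho_\Psi$ gives the lower bound in (14). Lemma II.10 gives (15).

By the Parseval property, the map $(z_j)\mapsto\sum_jC_{\psi_j}^\top z_j$ is the adjoint of an isometry, and $\|C_{\psi_j}\|\le1$ for each $j$. The left side of (16) is therefore at most $\sum_j\|w_j^{(t)}-w_j^*\|^2/L_j$. We conclude with (12). ☐

*Note.* Since $\|\psi_j*y\|\le\|y\|$, we obtain $\mathcal E_t\le(1-\min_j\lambda_j^2/\|y\|^2)^{2t}$ uniformly over all inputs, signal lengths, and Parseval filterbanks. Also, by Lemma II.10, $\rho_j^2$ is strictly smaller than the factor $(1-\mu_j)^2$ of [3], unless $\hat x_j\hat y_j$ is supported on the weakest nonzero frequencies of $x_j$.

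*Note.* The bound (15) is sharp in its two parameters. Given $\mu,\beta\in(0,1)$, take $N\ge4$, a single filter equal to the unit impulse, a nonzero constant $y$, and $\lambda=\sqrt\beta\,\|y\|$. Let $|\hat x[k]|^2$ equal $a$ at $k=0$, equal $\mu$ at $k=\pm1$, and equal one elsewhere. For every $a\in(\max\{\mu,\beta\},1)$, this problem is active and has $d=1$, so $\rho=1-a$.

We turn to step 3. Besides inner products, it costs one more convolution and a problem in at most $T$ variables per subband. It is a Krylov subspace method, in the spirit of the trust-region solver of [13] and its analysis in [9]. The following bound has an absolute constant and involves only $\rho_\Psi$. Unlike (14), it is not claimed to be exact.

**Theorem III.3.** *Under the assumptions of Theorem III.2, let $\gamma=1-\rho_\Psi$. For every $T\ge1$:*

$$\frac{F_\Psi(\widetilde W^{(T)})-F_\Psi^*}{F_\Psi(W^{(0)})-F_\Psi^*}\le11\left(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\right)^{2T}. \tag{17}$$

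*Proof.* The right side increases with $\rho_\Psi$, so it suffices to treat one active subband, in the notation of Section II. If $\rho=0$, then $w^{(1)}=w^*$. Assume $\rho>0$.

For $s\ge1$, the iterate $w^{(s)}$ is a polynomial in $M$ of degree exactly $s-1$, applied to $b$. Hence the first $s$ iterates span $\mathcal K_s=\operatorname{span}\{b,Mb,\dots,M^{s-1}b\}$. We set $\mathcal K_0=\{0\}$.

We have $Gu=u$ and $H=G(I-D)$. By the spectral theorem for $D$ in the inner product defined by $G$, there is a probability measure $\nu$ on $[0,\rho]$ such that, for every polynomial $q$,

$$\langle u,q(D)u\rangle=\int q\,d\nu,\qquad\|q(D)u\|_H^2=\int(1-\tau)q(\tau)^2\,d\nu(\tau). \tag{18}$$

Equation (9) gives $Dz=\theta Mz+(1-\theta)\langle u,Dz\rangle u$ and $\theta Mw^*=w^*-\theta b$. By induction, $D^sw^*\in c_sw^*+\mathcal K_s$, where $c_0=1$ and $c_{s+1}=c_s+(1-\theta)\int\tau^{s+1}d\nu$. By linearity, every $q$ of degree at most $T$ satisfies

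$$q(D)w^*\in c(q)w^*+\mathcal K_T,\qquad c(q)=q(1)+(1-\theta)\int\tau\,\frac{q(1)-q(\tau)}{1-\tau}\,d\nu(\tau).$$

Let $q(\tau)$ be the Chebyshev polynomial of degree $T$ evaluated at $2\tau/\rho-1$. Then $|q|\le1$ on $[0,\rho]$, and $Q=q(1)>1$ satisfies

$$c(q)\ge Q\ge\frac12\left(\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}}\right)^T. \tag{19}$$

Put $e=q(D)w^*/c(q)$ and $w=w^*-e\in\mathcal K_T$. By (18),

$$\|e\|_H^2\le\|w^*\|_H^2/Q^2,\qquad\langle u,w\rangle\ge R(1-1/Q).$$

Since $\nabla f(w^*)=-\lambda u$, every $z\in\mathcal V$ satisfies

$$\Delta(z)=\tfrac12\|w^*-z\|_A^2+\lambda\big(\|z\|-\langle u,z\rangle\big).$$

As $H=A+\sigma\Pi$, this gives $\Delta(0)=\frac12\|w^*\|_H^2$ and

$$\Delta(w)=\tfrac12\|e\|_A^2+\frac{\lambda\|\Pi e\|^2}{\|w\|+\langle u,w\rangle}\le\frac{\|e\|_H^2}{2(1-1/Q)}\le\frac{\Delta(0)}{Q(Q-1)}.$$

We compare $\widetilde w^{(T)}$ with $w$ if $Q\ge8/5$, and with zero otherwise. In both cases $\Delta(\widetilde w^{(T)})\le\frac83\Delta(0)/Q^2$. By (19), this proves (17) with the constant $32/3<11$. ☐

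## IV. Application to Brownian noise

The experiment in [1] deconvolves Brownian noise with octave-wide Shannon filters. We now compare the guarantees analytically on one such octave.

Let $\hat\psi_j$ be the indicator of the frequencies $n<k\le2n$ and their mirror images, where $2n<N/2$. On this octave, we model the $\hat x[k]$ as independent centered circular complex Gaussians with variances proportional to $k^{-2}$. We observe $y=h*x+\eta$. Here $h$ is any deterministic kernel, and $\eta$ is white Gaussian noise of any positive variance, independent of $x$.

We take $\lambda_j=\delta\|C_{x_j}^\top y_j\|$ with $0<\delta<1$. This is a fixed fraction of the weight at which the subband becomes inactive.

**Proposition IV.1.** *Let $1/n<p<1/8$. With probability at least $1-8p$, the subband is active and*

$$\mu_j\le\frac{4}{pn\ln(pn)},\qquad1-\rho_j\ge\frac{\delta^2p^3}{8\ln(n/p)}. \tag{20}$$

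*Proof.* The subband is active almost surely. Write $|\hat x[k]|^2=s_kX_k$ and $|\hat y[k]|^2=v_kY_k$, where $s_k$ and $v_k$ are the variances. Each $X_k$ and each $Y_k$ is standard exponential, the $X_k$ are independent, and the $s_k$ differ by a factor of at most four. Let $V=\sum_kv_k$. Each of the inequalities

$$\min_kX_k\le\frac1{pn},\qquad\max_kX_k\ge\ln(pn),\qquad\max_kX_k\le\ln\frac np,\qquad\sum_kv_kY_k\le\frac Vp$$

fails with probability at most $p$. Indeed, the first two fail with probability at most $e^{-1/p}\le p$, the third follows from a union bound, and the fourth from Markov's inequality.

Call $k$ *weak* if $\min\{X_k,Y_k\}<p$, an event of probability at most $2p$. By Markov's inequality, the sum of $v_k$ over weak frequencies exceeds $V/2$ with probability at most $4p$. When it does not, $\sum_kv_kX_kY_k\ge p^2V/2$.

Suppose that none of these five failures occurs. The first claim follows from $\mu_j\le4\min_kX_k/\max_kX_k$. For the second, Lemma II.10 and $|\hat x_j[k]|^2\ge X_k/(4\max_lX_l)$ give

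$$1-\rho_j\ge\frac{\lambda_j^2}{\|y_j\|^2}\ge\frac{\delta^2}{4\ln(n/p)}\cdot\frac{\sum_kv_kX_kY_k}{\sum_kv_kY_k}\ge\frac{\delta^2p^3}{8\ln(n/p)}.$$

This proves (20). ☐

For fixed $p$ and $\delta$, the rates discussed in this article translate into the following iteration counts on this event, uniformly in the kernel and the noise level.

| Algorithm | Guarantee | Iterations per digit implied by the guarantee |
|---|---|---|
| SNAKE | [1], [3] | $\Omega(n\log n)$ |
| Prox-ITEM | [4] | $\Omega(\sqrt{n\log n})$ |
| SNAKE | Theorem III.2 | $O(\log n)$ |
| SNAKE with step 3 | Theorem III.3 | $O(\sqrt{\log n})$ |

The last two rows do not contradict the optimality of Prox-ITEM, which concerns the worst case over all composite problems with a given condition number.

## V. Conclusion

We have determined the exact global convergence rate of SNAKE on every instance. Its iterates remain between zero and the solution, where the cost dominates its quadratic expansion, and so the local rate holds from the first step. The resulting guarantee needs no lower bound on the input spectrum, and recombining the iterates accelerates it further. The same one-step contraction holds for a $C^3$ radial regularizer $g(\|\cdot\|)$ exactly when $g'$ is concave.

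Our proofs require a step size of at most the inverse Lipschitz constant and a cost that separates across subbands. We leave open whether comparable exact rates exist for longer steps or for coupled subbands.

## References

[1] R. Nenov, V. Lostanlen, and P. Balazs, "Robust deconvolution with Parseval filterbanks."

[2] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795–811.

[3] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *Journal of Optimization Theory and Applications*, vol. 178, 2018. arXiv:1705.04398.

[4] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

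[5] P. Tseng, "Approximation accuracy, gradient methods, and error bound for structured convex optimization," *Mathematical Programming*, vol. 125, pp. 263–295, 2010.

[6] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward–backward-type methods," *SIAM Journal on Optimization*, vol. 27, no. 1, 2017. arXiv:1503.03703.

[7] R. Foygel and M. Drton, "Exact block-wise optimization in group lasso and sparse group lasso for linear regression," arXiv:1010.3320, 2010.

[8] J. Yang and T. Hastie, "A fast and scalable pathwise-solver for group lasso and elastic net penalized regression via block-coordinate descent," arXiv:2405.08631, 2024.

[9] Y. Carmon and J. C. Duchi, "First-order methods for nonconvex quadratic minimization," *SIAM Review*, vol. 62, no. 2, 2020. arXiv:2003.04546.

[10] L. Stella, A. Themelis, and P. Patrinos, "Forward–backward quasi-Newton methods for nonsmooth optimization problems," *Computational Optimization and Applications*, vol. 67, pp. 443–487, 2017.

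[11] Y. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming*, vol. 140, pp. 125–161, 2013.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[13] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, "Solving the trust-region subproblem using the Lanczos method," *SIAM Journal on Optimization*, vol. 9, no. 2, pp. 504–525, 1999.
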